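# Tight Sample Bounds for Learning Unions by Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blumer, Ehrenfeucht, Haussler and Warmuth learn unions of n concepts from a class of Vapnik–Chervonenkis dimension d by covering the positive examples greedily. We determine how far their sample bound can be improved. For d ≥ 12 and n ≥ 2 we find the worst-case error of their algorithm to within a constant factor. Already for unions of two rectangles in the plane, it needs Θ(ε⁻¹ log²(1/ε)) examples.

We then consider all polynomial time algorithms whose hypotheses are unions, of any length. If RP ≠ NP, then on a certain polynomially recognizable class of dimension at most d they need Ω((dn/ε) log n log(1/ε)) examples. This holds for each d ≥ 12, for infinitely many n, and for all ε between 1/n and a constant. Greedy covering with early stopping attains this bound, while the factor log(1/ε) disappears if either the time limit or the restriction on hypotheses is lifted. We prove a corresponding result for disjunctions with few relevant variables.

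## 1. Introduction

Let C be a concept class of finite dimension d, and let Cₙ consist of the unions of at most n of its concepts. Finding a member of Cₙ consistent with a sample can be NP-hard even when this is easy for C. Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW86, Theorem 14] showed that learning is possible nonetheless. The greedy set cover algorithm explains m examples with O(n log m) concepts, and by their form of Occam's Razor such an explanation predicts well. Haussler [H88] used the same method for conjunctions with few relevant variables.

The longer hypothesis leads to a larger sample bound. For fixed d and n, the analysis in [BEHW86] gives O(ε⁻¹ log²(1/ε) log log(1/ε)) examples, against O(ε⁻¹ log(1/ε)) for a shortest cover. That paper leaves open the tightness of its bounds and the tradeoff between examples and time. We ask two questions.

(1) Does the greedy algorithm need the additional examples?

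(2) Could another polynomial time covering algorithm do without them?

Lower bounds on the length of a cover answer neither question, since a long hypothesis may be very accurate.

We answer (1) in Section 2. A standard counting argument removes the iterated logarithm, and the resulting bound is tight simultaneously in d ≥ 12, n ≥ 2 and m. The squared logarithm occurs even for orthogonal rectangles, the main example of [BEHW86], however ties are broken and whenever the algorithm is stopped.

We answer (2) in Section 3. The table gives worst-case sample sizes for polynomially recognizable classes when 1/n ≤ ε ≤ ε₀, where ε₀ is an absolute constant.

| Hypotheses and time | n-fold unions, dimension d | Disjunctions of n out of V variables |
|---|---|---|
| Unions, unlimited time | O((dn/ε) log n) | O((n/ε) log V) |
| Arbitrary, polynomial time | O((dn/ε) log n) | O((n/ε) log V) |
| Unions, polynomial time | Θ((dn/ε) log n log(1/ε)) | Θ((n/ε) log V log(1/ε)) |

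The upper bounds follow from known results. Our contribution is the pair of lower bounds in the last row. They assume RP ≠ NP and hold for infinitely many n, with d ≥ 12 fixed and with n² ≤ V ≤ n^{O(1)}.

The proofs rest on a converse to the Razor. We arrange that each concept used in a cover brings with it a region of false positives that the sample does not reveal. The error is then at least proportional to the length of the cover, so the hardness of approximating set cover becomes a lower bound on sample size.

The best earlier lower bound we know for these algorithms is Ω((dn/ε) log n), which holds for every learner. It follows from [EHKV89] and the unions of large dimension constructed by Eisenstat and Angluin [EA07]. A single factor log(1/ε) is known to be necessary for proper learning of some classes [DSS14, BHMZ20] and for AdaBoost [HLR23]. Gaps between efficient and unrestricted sample size have been obtained from cryptographic assumptions [DGR99, S00] and from the hardness of NP [BKST25]. Those gaps allow arbitrary hypotheses but concern other classes. In the setting of [BEHW86, Theorem 14], the second row of the table shows that our restriction on hypotheses is needed.

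We borrow several devices. Hiding a harmless concept among others that the sample cannot distinguish from it is the argument of [DSS14, BHMZ20]. Random sets of logarithmic size with small intersections come from [EA07]. Our arrays of rows and columns are a standard bad case for greedy covering, in the style of [J74]; see [BKL12] for geometric bad cases. Set cover with small intersections was shown hard to approximate, under a stronger assumption, in [KAR00]. Random splitting of an instance is a familiar tool in such reductions (e.g. [GL17]).

**Notation:** Log x denotes max(1, ln x), and [B] denotes {1, …, B}. Π_H(m) is the largest number of subsets that H induces on m points. The letters c and c′ denote positive absolute constants, which may differ between statements. Constants in bounds on error and sample size are absolute. We take 1/ε to be an integer.

## 2. Greedy Covers

**Definition.** Examples are drawn independently from a distribution P and labeled by a target in Cₙ. The *error* of a hypothesis is the probability of its symmetric difference with the target. A concept is *admissible* if it contains no negative example of the sample.

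A *greedy run* is a sequence of admissible concepts, each covering as many previously uncovered positive examples as possible, that ends when all are covered. Its hypothesis is the union of these concepts. Examples are counted with multiplicity. This convention is inessential, as we explain at the end of the section.

**Example.** Let C be the class of closed orthogonal rectangles in the plane. One might hope that a careful choice among equally good rectangles, such as the smallest, would avoid any loss. It does not.

**Theorem 1.** There are constants c and μ₀ such that for all n ≥ 2 and m ≥ μ₀n, some union of at most n rectangles and some distribution have the following property. With probability at least 0.9, every initial segment of every greedy run on m examples has error at least c(n/m) ln²(m/n).

**Proof.** Put

g = ⌊n/2⌋, μ = m/g, L = ⌊(log₄ μ)/8⌋, N = 4^L, λ = (ln N)/2.

Thus N⁸ ≤ μ. Asymptotic notation in this proof refers to μ → ∞. The *weight* of a point is m times its probability.

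We first describe one gadget. Let a_j = j(N+1) and b_j = (L+1−j)(N+1). Each *level* j = 1, …, L has the following points.

- *Upper* points (−a_j, b_j+i) and *lower* points (a_j+i, −b_j), for 0 ≤ i ≤ N. The two with i = 0 are *hubs*, of weight μ4^{−j}. The others are *spokes*, of weight μ/N³.
- *Traps* (a_j+i, b_j+N+1−i), for 1 ≤ i ≤ N, of weight λ.

There are also *guards*, of weight μ/N³, at ±(a_{j+1}, b_j) for 1 ≤ j < L and at the two corners ±(a_{L+1}, a_{L+1}).

The target consists of the bounding box of the upper points and that of the lower points. These boxes lie in the second and fourth quadrants, so traps and guards are negative. The total weight is at most (2/3 + o(1))μ. Place g translates of the gadget far apart along the line y = x, and give the remaining probability to a distant negative point.

Call a gadget *good* if:

- each of its levels has an unsampled trap, and
- the number of occurrences of each hub, spoke and guard is within a factor 1 ± 1/(3N) of its weight.

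By Chebyshev's inequality, the second condition fails with probability O(LN · N⁵/μ) = o(1). The number of unsampled traps of a level has mean N(1−λ/m)^m ≥ N^{1/4}. Its variance is at most its mean, since its indicators are negatively correlated. So the first condition fails with probability at most LN^{−1/4} = o(1). By Markov's inequality, for large μ₀ at least half the gadgets are good with probability at least 0.9.

Fix a good gadget. Because of the corner guards, no admissible rectangle contains both a positive point of this gadget and one of another. A rectangle containing an upper point of level j and a lower point of level l includes [−a_j, a_l] × [−b_l, b_j]. It therefore contains the guard (a_{j+1}, b_j) if l > j, and the guard (−a_{l+1}, −b_l) if l < j.

Hence an admissible rectangle containing positive points of the gadget is of one of two kinds. Either it is *one-sided*, meaning that these points are all upper or all lower, or it is *of level j*, meaning that they all have level j and include both hubs.

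If trap i of level j is unsampled, then

R_j = [−a_j, a_j+i] × [−b_j, b_j+N+1−i]

is admissible, since it contains no guard and no other trap. It contains both hubs and N+1 spokes of level j.

We claim that for j ≤ L, the j-th rectangle chosen in this gadget is of level j and contains a trap of that level. Assume this for the earlier choices, and put w = μ4^{−j} ≥ μ/N. All spokes together occur O(Lμ/N²) = o(w) times. The number of newly covered examples is thus:

- at least (2 − o(1))w for R_j;
- at most (4/3 + o(1))w for a one-sided rectangle;
- at most (1/2 + o(1))w for a rectangle of another level.

So the chosen rectangle is of level j. Suppose it contains x lower and y upper spokes. No spoke of level j was covered earlier, and N(1 + 1/(3N)) < (N+1)(1 − 1/(3N)). Comparison with R_j therefore gives x + y ≥ N+1. Then x ≥ 1 and the rectangle contains the trap (a_j+x, b_j+N+1−x). This proves the claim.

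An initial segment of the run either includes the first L choices in the gadget, and so contains L traps, or misses a hub of weight μ/N ≥ Lλ. Summing over the good gadgets, its error is at least gLλ/(2m). Finally, Lλ = Θ(ln² μ). ∎

Samples smaller than μ₀n are excluded, for small ε, by the general Ω(n/ε) bound of [EHKV89]. So greedy covering by rectangles needs Ω((n/ε) log²(1/ε)) examples.

To obtain the dependence on all parameters, we use one class for each dimension.

**Definition.** As in [BEHW86], a class is *polynomially recognizable* if a consistent concept can be found, or shown not to exist, in time polynomial in the length of the sample.

The points of the class U_d are the pairs (D, x). Here D is a finite class of dimension at most d that contains ∅, written as an incidence matrix, and x is one of its points. The concepts of U_d are the sets {D} × S with S ∈ D.

A nonempty shattered set lies within one concept, and hence within one D. So U_d has dimension at most d. It is polynomially recognizable: return ∅ if there is no positive example, and otherwise search the matrix of a positive example.

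In upper bounds we assume the usual measurability conditions on the classes Cₙ.

**Theorem 2.** For d ≥ 12, n ≥ 2 and m ≥ 1, let

E(d,n,m) = min{1, (dn/m) Log(m/n) Log(m/d)}.

(a) For every class C of dimension at most d, every target in Cₙ and every P, with probability at least 0.9 every greedy run has error at most c′E(d,n,m).

(b) For C = U_d and every rule, possibly randomized, that selects a greedy run from the sample, some target in Cₙ and some P make the error at least cE(d,n,m) with probability at least 0.7.

Solving for m, the greedy algorithm has worst-case sample size

Θ( (dn/ε) · Log((d Log n)/ε) · Log((n Log d)/ε) )

for small ε and confidence 1/2.

We begin with the upper bounds. They are standard (see [BEHW89], and [KV94, Chapter 2] for early stopping), and we include them for comparison.

**Proposition 3.** Theorem 2(a) holds. Moreover, for ε ≤ 1/2 the following sample sizes give error at most ε with probability at least 0.9:

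(a) O((dn/ε) ln(n/ε)), for any consistent hypothesis in Cₙ;

(b) O((dn/ε) ln(n/ε) ln(1/ε)), for a greedy run stopped after at most ⌈n ln(4/ε)⌉ steps, and earlier only if it has covered all positive examples.

If C has V ≥ 2 concepts, then d ln(n/ε) may be replaced by ln V.

**Proof.** We use the relative deviation inequality [AS93] in the following form. With probability at least 0.9, every h ∈ H has error at most twice its error on the sample plus 4 ln(40 Π_H(2m))/m.

For H = C_T we have Π_H(2m) ≤ (Π_C(2m)+1)^T. The additive term is therefore O(Td Log(m/d)/m) by Sauer's lemma, and also O(T ln V/m). Taking T = n gives (a).

The concepts forming the target are admissible, so each greedy step covers at least a fraction 1/n of the remaining positive examples. After T steps at most me^{−T/n} remain. This gives (b). It also shows that a full run has at most ⌈n Log(m/n)⌉ + n steps, which gives Theorem 2(a). ∎

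For the lower bounds we turn covering problems into learning problems.

**Definition.** A *core system* is a finite set Y with a distribution Q and an indexed family of F subsets, called *cores*, such that at most n cores suffice to cover Y.

An *embedding* of it in a class D consists of a map φ from Y to the points of D, an assignment of a core to each nonempty concept, and a randomly chosen target in Dₙ and distribution P. We require that:

- a concept with core G contains φ(y) exactly when y ∈ G;
- with probability 1/2 an example is positive and equal to φ(y), with y drawn from Q, and otherwise it is negative.

The embedding has *toll τ for M examples* if the following holds for every algorithm that sees at most M examples and returns a union of concepts of D. With probability at least 0.9, the false positives of its hypothesis have P-probability at least c₁ min(1, Tτ), where T is the number of different cores used.

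Here c₁ is a small absolute constant, fixed by Lemmas 5 and 7. The probability 0.9 is over the target, P, the sample and the algorithm's coins. The algorithm may know the core system and D, and its running time is unrestricted.

The false positives will come from the following sets. The proof is in the Appendix.

**Lemma 4.** There is a constant B₀ such that the following holds for every even B ≥ B₀. Let a *tag* be the set of values of ⌈log₂ B⌉ independent uniform draws from [B]. Draw B² families of 2B² tags each, all independently. With probability at least 0.99:

(a) the tags, together with ∅, form a class of dimension at most 9;

(b) every subset of [B] of size B/2 includes a tag from every family;

(c) for every T, any T of the tags drawn cover at least 2^{−17} min(B, T log₂ B) points.

**Lemma 5.** Let d ≥ 12 and M ≥ 1. Suppose that F ≤ 4⌈M/d⌉² and that the cores, together with ∅, have dimension at most 3. Then there is an embedding, in a finite class D of dimension at most d containing ∅, with toll d Log(M/d)/M for M examples. Every core is the core of some concept whose false positives have probability zero.

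For fixed d, the class D can be built with success probability 0.99, and labeled examples can be generated from draws of Q, in time polynomial in M, F and |Y|. No cover of Y need be known.

**Proof.** Put b = ⌊(d−3)/9⌋, so that d/20 ≤ b ≤ d/9. Let B be the least even integer that is at least max(B₀, 8M/b). Then F ≤ B². Take tags satisfying Lemma 4 and give each core its own family.

The domain is the disjoint union of Y and b *blocks*, each a copy of [B]. The map φ is the inclusion. Apart from ∅, a concept consists of a core together with one tag in each block, all taken from the family of that core. A shattered set has at most 3 points in Y and at most 9 in each block. So the dimension is at most 3 + 9b ≤ d.

In each block independently, choose B/2 points uniformly at random and call them *live*. Let P equal Q/2 on Y and give each live point probability 1/(bB). By Lemma 4(b), every core extends to a concept with no live point. The union of such extensions over a cover of Y is the target. Points of Y are then positive and live points are negative, so the labels do not depend on the cover. There are at most 1 + F(2B²)^b concepts, which gives the claim about time.

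Now condition on the sample and the algorithm's coins. This fixes the hypothesis h and the number T, and we may assume T ≥ 1. The live sets remain independent. Each is uniform among the sets of size B/2 that contain the sampled points of its block.

Since M ≤ bB/8, at least b/2 blocks have at most B/4 sampled points. In such a block every point is live with conditional probability at least 1/3. By Lemma 4(c), h contains at least

z = 2^{−17} min(B, T log₂ B)

points of each block. The number Z of live points in h therefore has mean at least bz/6.

The indicators in Z are pairwise nonpositively correlated, so its variance is at most its mean. By enlarging B₀ we may assume the mean is at least 400. Chebyshev's inequality gives Z ≥ bz/12 with probability at least 0.99. The false positives then have probability at least

z/(12B) ≥ 2^{−21} min(1, T (log₂ B)/B).

If 8M/b ≤ B₀, this is at least an absolute constant. Otherwise M/d ≤ B ≤ 320M/d. In both cases the stated toll follows. ∎

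**Proof of Theorem 2(b).** Let Y consist of g disjoint arrays, each with two rows and L columns, where 2g ≤ n. The cores are the rows and the columns. The rows cover Y. Two cores share at most one point, so the dimension is at most 2. Let Q give each cell in column j probability proportional to 4^{−j}. In an embedding, such a cell has expected count μ_j ≥ m4^{−j}/(2g).

Suppose m ≥ 6000g4^L. Call an array *good* if all its cell counts are within 10% of their means. By Chebyshev's inequality, an array fails to be good with probability at most Σ_j 200/μ_j < 0.1. So with probability at least 0.8, half the arrays are good.

Consider a good array in which exactly the first j−1 columns have been chosen. Column j covers at least 1.8μ_j new examples. A row covers at most 1.1(4/3)μ_j, and a later column at most 0.55μ_j. In the embedding of Lemma 5 every core has an admissible concept. Hence every greedy run uses all L columns of each good array, and T ≥ gL/2 with probability at least 0.8.

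It remains to choose g and L. For m ≥ 24000, put

g₀ = min(⌊n/2⌋, ⌊m/24000⌋), L₀ = ⌊log₄(m/(6000g₀))⌋, H = ⌈m/d⌉.

Then g₀, L₀ ≥ 1 and g₀L₀ = Ω(min(n Log(m/n), m)). Take L = min(L₀, H) and g = min(g₀, ⌊H/L⌋). This gives

min(g₀L₀, H)/2 ≤ gL ≤ H.

There are g(L+2) ≤ 3H cores, so Lemma 5 applies with M = m. We regard its class D as a part of U_d. With probability at least 0.7, the toll is paid and T = Ω(min(n Log(m/n), m/d)). The error is then Ω(E(d,n,m)). By averaging, some fixed target and distribution achieve this probability.

For m < 24000, take g = L = 1. Either no core is used and the error is 1/2, or the toll gives error bounded below by a constant. ∎

The proofs also apply if repeated examples are counted only once. In Theorem 2(b), replace each cell by so many copies that repetitions are negligibly likely; this does not change the dimension. In Theorem 1, spread each upper point over a segment of length 1/2 to its left, and each lower point over such a segment below it. A rectangle of level j can be extended over both hub segments without gaining a negative point, and the same comparisons apply.

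## 3. The Price of Polynomial Time

The covering problems used so far are easy, although the greedy algorithm solves them badly. We now embed hard ones.

**Definition.** A *union algorithm* for C receives n, ε and a labeled sample. It returns a list of concepts of C, of any length, whose union is its hypothesis. It may be randomized and need not be consistent. It is *polynomial* if its time is polynomial in n, 1/ε and the length of the sample. It *learns Cₙ to error ε from m examples* if, for every target in Cₙ and every P, its error is at most ε with probability at least 1/2.

If C consists of the V sets {x : x_i = 1} in {0,1}^V, then Cₙ is the class of monotone disjunctions of at most n variables. In this case we consider a single algorithm for all V, with time polynomial in V as well.

**Theorem 6.** There are absolute constants c, ε₀ > 0 for which RP ≠ NP implies the following.

(a) Fix d ≥ 12 and a polynomial union algorithm for U_d. For infinitely many n, and all ε with 1/n ≤ ε ≤ ε₀, it needs more than

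c (dn/ε) ln n ln(1/ε)

examples to learn n-fold unions to error ε.

(b) Fix a ≥ 2 and a polynomial algorithm whose hypotheses are disjunctions of literals. For infinitely many n, all V with n² ≤ V ≤ n^a, and all ε with 1/n ≤ ε ≤ ε₀, it needs more than

c (n/ε) ln V ln(1/ε)

examples to learn monotone disjunctions of at most n out of V variables to error ε.

Proposition 3(b) matches both bounds, since greedy steps take polynomial time by [BEHW86, Lemma 12].

We need three further lemmas. The first supplies the embedding for (b).

**Lemma 7.** If V is sufficiently large, F ≤ V^{0.6} and M ≥ ln V, then every core system with F cores has an embedding in the class of V variables with toll (ln V)/M for M examples. Labeled examples can be generated from draws of Q in polynomial time without knowing a cover. Every disjunction containing a negated variable has error at least 1/4.

**Proof.** Divide the variables into F groups, one for each core, each of size at least W = ⌊V^{0.4}⌋. In φ(y), the variables of core G equal 1 exactly when y ∈ G. In each group choose a *secret* variable, uniformly and independently.

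Put λ = ⌊(ln W)/4⌋ and p = λ/M ≤ 1/4. In a negative example the secret variables are 0, and each other variable is 1 independently with probability p. The target is the disjunction of the secret variables of a cover. It agrees with all these labels. A negated variable accepts a negative example with probability at least 1−p, which proves the last assertion.

Call a variable *silent* if it is 0 in all negative examples of the sample. Given the number of negative examples, the nonsecret variables are silent independently, each with probability at least

(1−p)^M ≥ e^{−2λ} ≥ W^{−1/2}.

By the Chernoff bound, every group has at least 100 silent variables, except with probability F·exp(−Ω(√W)) ≤ 0.01.

Condition on such a sample and on the algorithm's coins. All choices of silent variables as secrets give the sample the same likelihood. So each secret is uniform among the silent variables of its group.

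Select one variable of the hypothesis from each of the T groups it uses. Each selected variable is secret with probability at most 0.01. By Markov's inequality, at least T/2 of them are nonsecret with probability at least 0.98. The false positives then have probability at least

(1 − (1−p)^{T/2})/2 ≥ min(1, pT/2)/4.

Since p = Ω((ln V)/M), this is the stated toll. ∎

Say that a set cover instance (U, 𝒮) has *size at most s* if |U|, |𝒮| ≤ s. We use the following theorem [RS97, DS14]: for some constant α > 0, it is NP-hard to approximate the minimum cover within a factor α ln s. Fix a rational β with 0 < β ≤ α/3.

**Definition.** Given s and k, a subfamily of 𝒮 is *thrifty* if, for some integer j with 1 ≤ j ≤ log₂ s, it has at most βkj sets and leaves at most 2^{−j}|U| elements uncovered.

**Lemma 8.** Suppose that a randomized algorithm running in time polynomial in s has the following property for all large s. Given k ≤ s and a nonempty instance of size at most s that has a cover by k sets, it finds a thrifty subfamily with probability at least 0.1. Then RP = NP.

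**Proof.** Thriftiness can be checked, so repetition makes the failure probability exponentially small. Find a thrifty subfamily, delete the elements it covers, and continue with the same s and k until no element remains.

At least one element is left before the last round. So the values of j in the earlier rounds sum to at most log₂ s, and all of them sum to at most 2 log₂ s. The resulting cover has at most 2βk log₂ s < αk ln s sets.

Try every k and keep the smallest cover found. This solves an NP-hard problem in randomized polynomial time. Hence NP ⊆ BPP, which implies RP = NP. ∎

A hard instance may have large dimension. The next lemma reduces the dimension while preserving the difficulty of partial covering.

**Lemma 9.** Let (U, 𝒮) be a nonempty instance of size at most s, with s sufficiently large, and let K ≥ s^{15}. Put Y = U × [8s³K]. For each S ∈ 𝒮, split S × [8s³K] into K cores by assigning every point to a uniformly random one, all assignments being independent. With probability at least 0.9:

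(a) the cores, together with ∅, have dimension at most 3;

(b) every collection of cores that uses a fraction x_S of the cores of each S, and leaves a fraction ρ of Y uncovered, satisfies

(1/|U|) Σ_{u∈U} Π_{S∋u} (1 − x_S) ≤ ρ + 1/(4s).

**Proof.** Cores of the same set are disjoint. Two cores of different sets share three points with probability at most (|Y|/K²)³ ≤ (8s⁴/K)³. There are at most s²K² pairs. So, except with probability 512s^{14}/K = o(1), any two cores share at most two points. Shattering four points would require two cores that share three. This proves (a).

For (b), fix the indices of the collection before the assignments are made. The points (u, r) of Y are uncovered independently, with probabilities Π_{S∋u}(1 − x_S). By Hoeffding's inequality, (b) fails for this collection with probability at most exp(−|Y|/(8s²)) ≤ e^{−sK}. There are at most 2^{sK} collections, and (2/e)^{sK} = o(1). ∎

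**Proof of Theorem 6.** Put ε₀ = min(2^{−9}, c₁/2) and c = βc₁/256. Write Λ = d ln n in case (a) and Λ = ln V in case (b).

Suppose the theorem fails for some algorithm. Then for every large n there is a permitted ε, and in case (b) a permitted V, for which the algorithm learns from some number m of examples with

m ≤ M = ⌊c (n/ε) Λ ln(1/ε)⌋.

We use it to find thrifty subfamilies.

Let an instance of size at most s have a cover by k ≤ s sets. Put n = s^{16} and K = ⌊n/k⌋. Then K ≥ s^{15} and K ≥ n/(2k). There are only polynomially many choices of ε, m and V. We try them all and test the results for thriftiness, so it suffices to analyze a correct choice.

*Building the learning problem.* Form the cores of Lemma 9, with Q uniform on Y. The kK ≤ n cores belonging to a cover of U cover Y. Their total number is F ≤ sn = n^{17/16}.

For large s we have M ≥ nΛ. In case (a), it follows that F ≤ (M/d)² and d Log(M/d) ≥ Λ, so Lemma 5 applies. We regard its class as a part of U_d. In case (b), F ≤ V^{0.6} and M ≥ ln V, so Lemma 7 applies. In either case the toll is at least Λ/M.

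Generate m labeled examples and run the algorithm, cutting it off at its polynomial time bound. All this takes time polynomial in s and uses no knowledge of a cover. With probability at least 0.9 · 0.99 · (0.5 − 0.1) > 1/3, the constructions succeed, the error is at most ε, and the toll is paid. Assume this happens.

*Reading off a partial cover of Y.* In case (a), discard concepts that belong to other matrices, since they contain no point of positive probability. In case (b), the hypothesis has no negated variable, because ε < 1/4.

The T cores used leave at most a fraction 2ε of Y uncovered. Also c₁ min(1, TΛ/M) ≤ ε < c₁, so

T ≤ εM/(c₁Λ) ≤ (c/c₁) n ln(1/ε).

*Rounding.* Let x_S be the fraction of the cores of S that are used. Select each S ∈ 𝒮 independently with probability x_S. The expected number of sets selected is T/K. By Lemma 9(b), the expected uncovered fraction of U is at most 2ε + 1/(4s). By Markov's inequality, with probability at least 1/2 we select at most 4T/K sets and leave at most a fraction 8ε + 1/s uncovered.

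Let j = ⌊−log₂(8ε + 1/s)⌋. Then j ≤ log₂ s, and the uncovered fraction is at most 2^{−j}. Since min(s, 1/ε) ≥ 2⁹ and s = n^{1/16} ≥ ε^{−1/16},

j ≥ log₂ min(s, 1/ε) − log₂ 9 − 1 ≥ (1/2) log₂ min(s, 1/ε) ≥ (1/32) ln(1/ε).

In particular j ≥ 1. The number of sets selected is at most

4T/K ≤ 8k(c/c₁) ln(1/ε) ≤ 256(c/c₁)kj = βkj.

Thus we find a thrifty subfamily with probability at least 1/6. By Lemma 8, RP = NP. ∎

Neither the complexity assumption nor the restriction to unions can be dropped.

If RP = NP, we can list the subsets that C induces on the sample [BEHW86, Lemma 12] and find a shortest admissible cover in randomized polynomial time. Proposition 3(a) then saves the factor ln(1/ε).

If arbitrary hypotheses are allowed, the same saving is unconditional. On any weighting of the sample, 2n greedy steps leave error at most e^{−2}. This gives a weak learner with hypotheses in C_{2n}, a class of dimension O(dn log n) [BEHW89]. The boosting algorithm of Larsen and Ritzert [LR22] turns a weak learner of constant advantage and dimension Δ into a polynomial time learner using O(Δ/ε) examples at constant confidence. For disjunctions, Littlestone's Winnow with his conversion to batch learning uses O((n/ε) log V) examples [L88, L89]. These results give the second row of the table.

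## 4. Open Problems

Theorem 6(a) uses a class built for the purpose. Is there a similar gap for a fixed geometric class, such as triangles in the plane? We also do not know the least dimension for which Theorems 2(b) and 6(a) hold. We have made no attempt to reduce the constant 12.

When ε is very small compared with 1/n, greedy covering is no longer the best polynomial method. For a fixed class, the algorithm of Brönnimann and Goodrich [BG95] finds covers of length O(n log n), independent of m. What is the optimal sample size of polynomial union algorithms when 1/ε is superpolynomial in n?

Finally, Theorem 1 allows any stopping rule, but it does not allow earlier rectangles to be deleted once later ones have been chosen. Does the squared logarithm survive such pruning?

## Appendix

**Proof of Lemma 4.** Put ℓ = ⌈log₂ B⌉. There are 2B⁴ ≤ 2^{5ℓ} tags. We show that each property fails with probability o(1) as B → ∞.

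(a) Two tags share nine points with probability at most (ℓ²/B)⁹, and there are at most 2B⁸ pairs. So with probability 1 − o(1) no two tags share nine points. Then no set of ten points is shattered.

(b) A tag lies in a given set of size B/2 with probability 2^{−ℓ} ≥ 1/(2B). A given family therefore has no tag in that set with probability at most e^{−B}. Summing over families and sets gives B²2^B e^{−B} = o(1).

(c) First let 1 ≤ T ≤ B/ℓ, and put z = ⌊2^{−16}Tℓ⌋. If z = 0, any T tags cover more than z points. Otherwise, the probability that T given tags cover at most z points is at most

(eB/z)^z (z/B)^{Tℓ} = e^z (z/B)^{Tℓ−z} ≤ (e/256)^{Tℓ}.

Here we used z/B ≤ 2^{−16} and z ≤ Tℓ/2. There are at most 32^{Tℓ} choices of the tags, and Σ_{T≥1} (e/8)^{Tℓ} = o(1). So with probability 1 − o(1), for every such T, any T tags cover more than 2^{−16}Tℓ points.

For T > B/ℓ, apply this to ⌊B/ℓ⌋ ≥ B/(2ℓ) of the tags. They cover at least 2^{−17}B points. ∎
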